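# Nonlinear complex ICA using circularity harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that non-circularity can make nonlinear mixtures of complex sources separable. The mixing may be any $C^2$ diffeomorphism that commutes with a common phase rotation of its inputs, a symmetry shared by the standard baseband models of narrowband devices. The sources are independent and have positive real-analytic densities. No time structure or auxiliary variable is used. To each source we attach the set of angular frequencies present in its log-density. We prove that symmetric sources are all separable, up to their order and an amplitude-dependent gain and phase on each, if and only if every $k$ of them have at least $k$ frequencies between them. When this condition fails, we determine exactly which of them remain separable. In particular, a source consisting of a bounded symmetric signal in circular Gaussian noise is separable if and only if the signal is non-circular. Identically distributed sources and sources with zero pseudo-variance are allowed.

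**Keywords:** Blind source separation; Nonlinear independent component analysis; Non-circular complex random vector; Identifiability; Equivariance

## 1. Introduction

Non-circularity is a basic resource in complex-valued independent component analysis (ICA). The strong-uncorrelating transform [2,3] separates a linear mixture when the sources have distinct circularity coefficients. Ollila and Koivunen [1] isolated the two properties behind this fact. The statistics used must be equivariant under the mixing, and they must decouple at distributions with independent components (the IC-property). Their generalized uncorrelating transform (GUT) accepts any scatter and spatial pseudo-scatter matrix with these properties.

In communications and radar, signals also pass through amplifiers and other nonlinear devices. We therefore ask how much separating power non-circularity retains when the mixing is nonlinear and of unknown form.

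Some restriction is needed, since unrestricted nonlinear ICA is not identifiable [4]. Time invariance supplies a natural one. Delaying narrowband inputs by a fraction of the carrier period multiplies all their complex envelopes by one factor $e^{j\theta}$. A time-invariant system that is memoryless on the time scale of the envelopes is thus modelled by a map satisfying

$$f(e^{j\theta}x)=e^{j\theta}f(x),\qquad \theta\in\mathbb R. \tag{1}$$

We call such a map *phase-equivariant*. Apart from (1), we assume only that $f$ is a $C^2$ diffeomorphism.

For symmetric sources with positive real-analytic densities, we solve the separability problem for this model completely. Expand the log-density of each source in a Fourier series in the phase. All sources are separable exactly when each can be assigned a different frequency that occurs in its own series. This is the nonlinear counterpart of the distinctness condition in [1–3]. There is also an exact criterion for each individual source. For asymmetric sources we give a sufficient and a necessary condition, which differ only in the treatment of the first frequency.

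Earlier results for independent and identically distributed (i.i.d.) data restrict the mixing in other ways. They treat post-nonlinear maps [5], conformal maps [6], sparse or orthogonal Jacobians [7,8], piecewise affine maps of Gaussian mixtures [9], and real-analytic maps of sources whose densities have kinks [10]. These classes do not cover general cascades of dense linear mixtures and amplifiers driven by smoothly distributed sources.

Arbitrary smooth invertible mixing can be handled when an observed variable modulates the source distributions [11–13]. From that work we borrow the idea that the Jacobian cancels in a ratio of densities. Here the ratios require no additional data, because (1) makes the rotated observation $e^{j\theta}z$ a mixture of the rotated sources through the same map. The role of equivariance in identifiability is also studied in [14]. The proofs in [11–13] use a parametric form of the modulation, or a pointwise rank condition requiring twice as many ratios as real coordinates. At our threshold there may be only as many ratios as coordinates. Our proof instead analyses the set on which their derivative loses rank.

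Section 2 gives the preliminaries, and Section 3 introduces the circularity harmonics. Section 4 contains the separability theorem and its consequences. Section 5 treats communication signals, and Section 6 concludes. Appendix A gives a lemma on analytic maps, and Appendix B contains the remaining proofs.

## 2. Preliminaries

### 2.1. Notations

We write $j$ for the imaginary unit, $(\cdot)^H$ for the Hermitian transpose and $e_k$ for the $k$th coordinate vector. Smoothness and analyticity refer to the real coordinates of $\mathbb C^d$. The first and second real differentials of $F$ are $DF(x)a$ and $D^2F(x)(a,b)$. Dimensions and determinants are real. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

A random vector (r.v.) $z$ is *circular* if $e^{j\theta}z$ has the same distribution as $z$ for every $\theta$. It is *symmetric* if this holds for $\theta=\pi$.

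### 2.2. Phase-equivariant maps

Property (1) holds for complex linear maps, for amplitude and phase distortions of an amplifier [15], for intermodulation terms $x_ix_k\bar x_l$, and for cross-phase modulation $x_ie^{j|x_k|^2}$. It is preserved by sums, compositions and inverses. It excludes I/Q imbalance.

A function $u$ has *weight* $m$ if $u(e^{j\theta}x)=e^{jm\theta}u(x)$. Functions of weight zero are called *invariant*. If $u:\mathbb C\to\mathbb C$ is $C^1$ and has weight $m$, its derivatives at $r>0$ in the radial and angular unit directions are $u'(r)$ and $jmu(r)/r$. Hence

$$\det Du(x)=\frac{m}{2r}\,\frac{d}{dr}|u(r)|^2,\qquad r=|x|>0. \tag{2}$$

### 2.3. Distinct representatives

Given sets $H_1,\dots,H_d$, possibly infinite, call $S\subseteq\{1,\dots,d\}$ *deficient* if $|\bigcup_{i\in S}H_i|<|S|$. Hall's theorem [16] states that distinct elements $m_i\in H_i$, $i\in B$, can be chosen if and only if $B$ has no deficient subset.

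## 3. Circularity harmonics

### 3.1. Definition

**Definition 1.** Let $z$ have a positive continuous density $p_z$ on an open set that is invariant under phase rotations. For $m\ge1$, its *$m$th circularity harmonic* is the function

$$L_m^z(x)=\frac1{2\pi}\int_0^{2\pi}\log p_z(e^{j\theta}x)\,e^{-jm\theta}\,d\theta .$$

Its *frequency set* is $H(z)=\{m\ge1: L_m^z\not\equiv0\}$.

The harmonic $L_m^z$ has weight $m$. The r.v. is circular exactly when $H(z)$ is empty, and symmetric exactly when $H(z)$ contains only even numbers. For a zero-mean Gaussian r.v. the only possible harmonic is $L_2^z$. It is a complex quadratic form that vanishes precisely when the pseudo-covariance matrix does.

### 3.2. Properties: equivariance, IC-property and rank

The harmonics have nonlinear versions of both properties required in [1].

**Lemma 1.**

(a) If $h$ is a phase-equivariant $C^1$ diffeomorphism and $y=h(z)$, then $L_m^y\circ h=L_m^z$.

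(b) Multiplying the density by a positive continuous invariant function does not change the harmonics.

(c) If $z$ has independent components and a positive continuous density on $\mathbb C^d$, then $L_m^z(x)=\sum_iL_m^{z_i}(x_i)$.

Thus the harmonics of a nonlinear mixture are additive in the sources. The next two lemmas describe their derivatives. Note that a positive real-analytic density has real-analytic harmonics.

**Lemma 2.** Let $u:\mathbb C\to\mathbb C$ be real-analytic, of weight $m\ge1$, and not identically zero. Let $\beta\ge m$ be its order of vanishing at $0$.

(a) $Du(x)$ is invertible unless $|x|$ lies in a closed discrete subset of $[0,\infty)$. For small $x\ne0$, its determinant is positive and both its singular values are $\asymp|x|^{\beta-1}$.

(b) If $m\ge2$, both singular values of $a\mapsto D^2u(x)(a,x/|x|)$ are $\asymp|x|^{\beta-2}$ for small $x\neq 0$.

**Lemma 3.** Let the scalar variables $s_i$, $i\in B$, have positive real-analytic densities on $\mathbb C$. Let $m_i\in H(s_i)$ be distinct, and put $M=\{m_i:i\in B\}$. Then the Jacobian determinant of

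$$(x_i)_{i\in B}\mapsto\Big(\sum_{i\in B}L_m^{s_i}(x_i)\Big)_{m\in M}$$

is not identically zero. It is therefore non-zero on a dense open set.

## 4. Application to nonlinear ICA

### 4.1. Nonlinear complex-valued ICA model

We observe

$$z=f(s),\qquad s=(s_1,\dots,s_d)^T,\quad d\ge2,$$

under the following assumptions.

**A1** The sources $s_i$ are independent and have positive real-analytic densities on $\mathbb C$.

**A2** The map $f$ is a phase-equivariant $C^2$ diffeomorphism of $\mathbb C^d$ onto an open set $\Omega\subseteq\mathbb C^d$.

Neither $f$ nor the densities are known, and no moments are assumed. Any variable plus independent circular Gaussian noise of positive variance has a density of the kind required in A1. The set $\Omega$ may be bounded, as it is for saturating devices.

**Definition 2.** An *ICA solution* is a phase-equivariant $C^2$ diffeomorphism $g:\Omega\to\mathbb C^d$ such that $g(z)$ has independent components. It *extracts* $s_i$ if

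$$g_k(f(x))=\tau(x_i)\quad\text{for all }x\in\mathbb C^d,$$

for some $k$ and some phase-equivariant $C^2$ diffeomorphism $\tau$ of $\mathbb C$. The source $s_i$ is *separable* if every ICA solution extracts it.

The map $f^{-1}$ is always an ICA solution. The distortion $\tau$ applies a gain and a phase shift that depend only on $|s_i|$. This ambiguity is unavoidable, since $\tau$ preserves independence.

### 4.2. Which sources are separable

Write $H_i=H(s_i)$.

**Definition 3.** A set $I\subseteq\{1,\dots,d\}$ is *resolved* if there are distinct integers $m_i\ge2$, $i\in I$, such that

$$m_i\in H_i\setminus\bigcup_{l\notin I}H_l .$$

**Theorem 1.** Assume A1 and A2.

(a) If $i$ belongs to a resolved set, then $s_i$ is separable.

(b) If $i$ belongs to a minimal deficient set, then $s_i$ is not separable. In fact, there is a phase-equivariant real-analytic diffeomorphism $h$ of $\mathbb C^d$ such that $h(s)$ has the same distribution as $s$, and $h\circ f^{-1}$ does not extract $s_i$.

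(c) Suppose that the sources are symmetric or, more generally, that no $H_i$ contains $1$. Then each index falls under exactly one of (a) and (b). In particular, all sources are separable if and only if

$$\Big|\bigcup_{i\in S}H_i\Big|\ge|S|\quad\text{for every }S\subseteq\{1,\dots,d\}. \tag{3}$$

The indices with infinite frequency sets form a resolved set, and a circular source is deficient by itself. This gives the following special case.

**Corollary 1.** Under A1 and A2, a source with infinitely many frequencies is separable and a circular source is not, whatever the other sources are.

**Example 1.** A zero-mean non-circular Gaussian source has $H_i=\{2\}$. Two such sources are never separable in this model, even when their circularity coefficients differ. A single one is separable if, for instance, all the other sources have infinitely many frequencies.

**Example 2.** Consider a non-circular elliptical source with

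$$\log p(x)=G(|x|^2-\lambda\operatorname{Re}x^2),\qquad 0<\lambda<1,$$

where $G$ is real-analytic near $[0,\infty)$. At $x=re^{j\phi}$ this equals $G(r^2(1-\lambda\cos2\phi))$, which is a trigonometric polynomial in $\phi$ only if $G$ is a polynomial. Non-circular complex $t$ and Cauchy sources are therefore always separable.

If $G$ is a polynomial of degree $\kappa$, the frequency set is $\{2,4,\dots,2\kappa\}$. Indeed, the coefficient of $r^{2\kappa}$ is a multiple of $(1-\lambda\cos2\phi)^\kappa$, whose Fourier coefficient of order $2n$ is non-zero with sign $(-1)^n$ for $n\le\kappa$. By (3), sources of degrees $\kappa_1\le\dots\le\kappa_d$ are all separable if and only if $\kappa_i\ge i$ for every $i$. For generalized Gaussian sources with a common integer shape parameter $\kappa$, the threshold is exactly $d\le\kappa$.

The restriction on the first frequency in (c) cannot be dropped. Two i.i.d. non-circular Gaussian sources with non-zero mean have $H_1=H_2=\{1,2\}$, so (3) holds. Yet every real rotation of this pair has independent components.

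The proof of (a) uses independence only through the additivity of the harmonics. By Lemma 1(b), its conclusion remains valid when the densities of $s$ and $g(z)$ are each a product density times an arbitrary positive continuous invariant factor. Here the product density for $s$ must satisfy A1, and that for $g(z)$ must be positive and continuous. This allows dependence among the source amplitudes. It also shows that positive continuous weights of the form $\varphi(z^HC^{-1}z)$, which are used in [1] to suppress outliers, leave the separating information intact.

### 4.3. A consistent estimator

For a distribution $P$ on $\mathbb C^d$ with characteristic function $\hat P$ and marginals $P_k$, let

$$\Delta(P)=\int_{\mathbb C^d}\Big|\hat P(t)-\prod_k\hat P_k(t_k)\Big|^2e^{-\|t\|^2}\,dt .$$

Contrasts of this type are used for linear ICA in [18]. Let $\mathcal G$ be a set of phase-equivariant $C^2$ diffeomorphisms $\Omega\to\mathbb C^d$ that contains $f^{-1}$ and is compact under locally uniform convergence.

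**Corollary 2.** Assume A1 and A2. Take the first $n$ terms of an i.i.d. sequence distributed as $z$, and let $o(n)$ of them be replaced by arbitrary points of $\Omega$. Let $\hat g_n\in\mathcal G$ minimize $\Delta$ at the empirical distribution of the transformed sample. Almost surely, every limit point of $(\hat g_n)$ extracts every source that belongs to a resolved set.

## 5. Communications example

For the usual communication signals, the criterion reduces to non-circularity itself.

**Corollary 3.** Assume A1 and A2. Let $s_i=v_i+n_i$, where $v_i$ is bounded and symmetric and $n_i$ is independent circular Gaussian noise of positive variance. Then $s_i$ is separable if and only if $v_i$ is non-circular.

Any number of noisy BPSK, QPSK and symmetric QAM sources are therefore separable from every mixture satisfying A2. They may all have the same distribution. By comparison, QPSK and square QAM sources have zero circularity coefficient for every GUT, because their distributions are unchanged by multiplication by $j$. Two of them already violate the distinctness condition of [1] in a linear mixture.

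In Corollary 3 the noise enters each source separately. In an array it may instead enter at the sensors, ahead of a nonlinear front end. For finite alphabets the same symmetry handles this case directly.

**Proposition 1.** Let $z=f(x)$, where $f$ satisfies A2 and $x=v+n$. Suppose that $v\in\mathbb C^d$ takes finitely many values and that $n$ is independent circular Gaussian noise with non-singular covariance $\Sigma$. Let $g:\Omega\to\mathbb C^d$ be a phase-equivariant $C^2$ diffeomorphism such that $g(z)$ has a distribution of the same form as $x$, with any finite alphabet and non-singular noise covariance.

Then, for each value $w$ of $v$, the matched filter output $w^H\Sigma^{-1}x$ is a linear function of $g(z)$. If the values of $v$ span $\mathbb C^d$, then $g\circ f$ is linear.

Here $v$ may be the array response to any number of finite-alphabet signals, which need not be independent.

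## 6. Conclusions

Equivariance and the IC-property, on which the GUT rests, extend from matrices to the angular harmonics of the log-density. For symmetric sources with positive real-analytic densities, these harmonics decide separability under phase-equivariant $C^2$ diffeomorphisms. The answer depends only on which harmonics are non-zero.

For asymmetric sources, Theorem 1 leaves open the cases in which counting the first frequency changes the answer. Our results concern identifiability and consistency. Rates of convergence and fast algorithms remain to be studied.

## Appendix A. A rigidity lemma for analytic maps

We use Gabrielov's finiteness theorem [19,20]. If $\Psi:\mathbb R^n\to\mathbb R^n$ is real-analytic and $B$ is a closed ball, then the number of connected components of $B\cap\Psi^{-1}(w)$ is bounded uniformly in $w$.

**Lemma 4.** Let $\Psi:\mathbb R^n\to\mathbb R^n$ be real-analytic with $\det D\Psi\not\equiv0$. Let $\chi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\Psi\circ\chi=\Psi$. If $\chi(x_0)=x_0$ and $D\chi(x_0)=\mathrm{Id}$ at some point $x_0$, then $\chi$ is the identity.

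**Proof.** Choose a closed ball $B$ centred at $x_0$ on which $\chi$ is injective. Let $N$ be Gabrielov's bound for $B$, and put $q=N!$. Choose a neighbourhood $O$ of $x_0$ that the iterates $\chi^0,\dots,\chi^q$ map into the interior of $B$.

Let $x\in O$ with $\det D\Psi(x)\ne0$. By the chain rule, $D\Psi$ is invertible at each of $x,\chi(x),\dots,\chi^N(x)$. These are thus isolated points of one fibre, so two of them coincide. Injectivity gives $\chi^p(x)=x$ for some $1\le p\le N$. Hence $\chi^q$ is the identity on a dense subset of $O$, and therefore on $O$.

We now apply the classical averaging argument of Cartan and Bochner. The map $F=\sum_{p=0}^{q-1}\chi^p$ satisfies $F\circ\chi=F$ on $O$ and $DF(x_0)=q\,\mathrm{Id}$. Since $F$ is injective near $x_0$, the map $\chi$ is the identity near $x_0$. This shows that the non-empty closed set $\{x:\chi(x)=x,\ D\chi(x)=\mathrm{Id}\}$ is open. It is therefore all of $\mathbb R^n$. ∎

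## Appendix B. Proofs

**Proof of Lemma 1.** An invariant function has no non-constant Fourier terms along a phase orbit, which gives (b). For (a), use $p_z=|\det Dh|\,(p_y\circ h)$. Differentiating (1) shows that $\det Dh$ is invariant, so it does not contribute.

For (c), $p_z$ is almost everywhere the product of the marginal densities. By Fubini's theorem each marginal density agrees almost everywhere with a multiple of a section of $p_z$, so it has a positive continuous version. With these versions the product formula holds everywhere. Now take logarithms and integrate. ∎

**Proof of Lemma 2.** The Taylor series of $u$ at $0$ contains only monomials $x^m|x|^{2q}$. Its leading term is therefore $u_0(x)=cx^m|x|^{\beta-m}$ with $c\ne0$. The function $|u(r)|^2$ is real-analytic on $\mathbb R$ and has a positive derivative for small $r>0$. By (2), this proves the claims about the determinant.

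The singular values of $Du_0(x)$ are $\beta|c||x|^{\beta-1}$ and $m|c||x|^{\beta-1}$. Euler's identity gives $D^2u_0(x)(a,x)=(\beta-1)Du_0(x)a$. The remainder $u-u_0$ contributes only terms of higher order. ∎

**Proof of Lemma 3.** Put $u_{i,m}=L_m^{s_i}$ and $\Phi_m=\sum_i u_{i,m}(x_i)$. The Jacobian determinant is the coefficient of the volume form in

$$\bigwedge_{m\in M}\tfrac j2\,d\Phi_m\wedge d\bar\Phi_m .$$

In a non-zero term of the expansion, each variable $x_i$ receives exactly two factors. Average over the phases of all the $x_i$ separately. A term survives only if the two weights cancel for every $i$. Its factors for $x_i$ are then $du_{i,m}$ and $d\bar u_{i,m}$ with the same $m$. Since two-forms commute, the averaged determinant is

$$\sum_{\pi}\prod_{i\in B}\det Du_{i,\pi(i)}(|x_i|),$$

where $\pi$ runs over the bijections $B\to M$. For small positive radii every term is non-negative by Lemma 2, and the term with $\pi(i)=m_i$ is positive. ∎

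**Proof of Theorem 1(a).** Let $I$ be resolved and put $M=\{m_i:i\in I\}$. Let $g$ be an ICA solution, $h=g\circ f$ and $\psi=h^{-1}$. Equivariance gives $\psi(0)=0$. We first show that along each output axis at most one source in $I$ is non-zero. Lemma 4 then extends the conclusion away from the axes.

*Step 1: identities along an output axis.* Put

$$u_{n,m}=L_m^{s_n},\qquad U_n=(u_{n,m})_{m\in M},\qquad \Phi(x)=\sum_nU_n(x_n)\in\mathbb C^M .$$

Then $U_n=0$ for $n\notin I$. By Lemma 1, and because harmonics vanish at the origin,

$$\Phi(\psi(y))=\sum_{l}V_l(y_l),\qquad V_l(w)=\Phi(\psi(we_l)). \tag{B.1}$$

The $m$th coordinates of $U_n$ and $V_l$ are $C^2$ functions of weight $m\ge2$. Their first derivatives at $0$ therefore vanish, and

$$D^2U_n(0)(a,b)=2\gamma_n\,ab\,\varepsilon,\qquad D^2V_l(0)(a,b)=2\delta_l\,ab\,\varepsilon$$

for some $\gamma_n,\delta_l\in\mathbb C$. Here $\varepsilon\in\mathbb C^M$ is the coordinate vector of frequency $2$. If $2\notin M$, we set $\varepsilon$ and all $\gamma_n,\delta_l$ equal to zero.

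Fix an output index $k$. For $t\ge0$ define

$$x(t)=\psi(te_k),\qquad S(t)=\{i\in I:x_i(t)\ne0\},$$

$$K(t)=D\psi(te_k)\{\eta:\eta_k=0\},\qquad E(t)=\operatorname{range}D\Phi(x(t)).$$

The space $K(t)$ has dimension $2d-2$ and depends continuously on $t$. Differentiating (B.1) at $te_k$ gives $\dim E(t)\le2$ and $K(t)\subseteq\ker D\Phi(x(t))$. Differentiating twice gives

$$D^2\Phi(x(t))(a,b)+D\Phi(x(t))R(a,b)=Q(a,b)\,\varepsilon,\qquad a\in K(t),\ b\in\mathbb C^d. \tag{B.2}$$

Here $a=D\psi(te_k)\eta$, $b=D\psi(te_k)\eta'$, and

$$R(a,b)=D^2\psi(te_k)(\eta,\eta'),\qquad Q(a,b)=2\sum_{l\ne k}\delta_l\eta_l\eta_l' .$$

The bilinear map $R$ is uniformly bounded for bounded $t$.

Let $\nu=\#\{l\ne k:\delta_l\ne0\}$. The radical of $Q$ on $K(t)$ is the space of $a\in K(t)$ with $Q(a,b)=0$ for all $b\in K(t)$. It has codimension $2\nu$ in $K(t)$, and its elements satisfy $Q(a,b)=0$ for all $b\in\mathbb C^d$.

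Call $t$ *regular* if $Du_{i,m}(x_i(t))$ is invertible for all $i\in S(t)$ and $m\in H_i\cap M$. Write $Z_i=\{a\in\mathbb C^d:a_i=0\}$. We record three observations.

**O1.** If $t$ is regular and $S(t)\ne\emptyset$, then $E(t)=\operatorname{range}DU_i(x_i(t))$ for each $i\in S(t)$, and $K(t)=\ker D\Phi(x(t))$. Both follow by comparing dimensions. In particular, $K(t)=Z_i$ if $S(t)=\{i\}$.

**O2.** If $K(t)=Z_i$, then $w\mapsto\psi_i(we_k)$ has an invertible derivative at $t$, because $D\psi_i$ is onto and vanishes on $\{\eta:\eta_k=0\}$. If also $t>0$, then (2) shows that $x_i(t)\neq0$ and that $|x_i|$ is strictly monotone near $t$.

**O3.** If $K(t)=Z_i$ and $S(t)=\emptyset$, then $D\Phi(x(t))=0$. By (B.2), $Q(a,b)=2\sum_n\gamma_na_nb_n$ on $Z_i$. Comparing radicals gives

$$\nu=\#\{n\ne i:\gamma_n\ne0\}. \tag{B.3}$$

This equality does not involve $t$.

*Step 2: regular points with more than one non-zero source.* Let $t$ be regular with $|S(t)|\ge2$. We omit $t$ from the notation and prove two claims.

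(i) $S$ has two elements $i,l$, and $H_i\cap M=H_l\cap M=\{2,m\}$ for some $m\ge3$.

(ii) If (B.3) holds for $i$, then $\gamma_l\ne0$.

By O1, for each $n\in S$ the set $H_n\cap M$ consists of the coordinates on which $E$ has a non-zero projection. These sets thus all equal one set $H$, and $E$ projects isomorphically onto each coordinate in $H$. Since $H$ contains the distinct numbers $m_n$, $n\in S$, we have $|H|\ge|S|$.

Take distinct $i,l\in S$, and let $K_0$ be the space of vectors in $K$ supported on $\{i,l\}$. By O1, each $a_l\in\mathbb C$ is the $l$th coordinate of exactly one $a\in K_0$. Let $N=\operatorname{diag}(jm)_{m\in M}$. Differentiating the identity $DU_l(w)(jw)=NU_l(w)$ gives

$$D^2U_l(x_l)(a_l,jx_l)=N\,DU_l(x_l)a_l-DU_l(x_l)(ja_l).$$

Applying (B.2) with $a\in K_0$ and $b=jx_le_l$, we obtain

$$N\,DU_l(x_l)a_l\in E+Q(a,b)\,\varepsilon . \tag{B.4}$$

Hence the image of $E$ after deleting the coordinate of frequency $2$ is invariant under $N$. An $N$-invariant real subspace is the direct sum of its coordinate projections, because the coordinate planes are the eigenspaces of $N^2$. Since $\dim E=2$, it follows that $|H\setminus\{2\}|\le1$. Together with $|H|\ge|S|\ge2$, this proves (i).

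For (ii), note that $E\cap\mathbb C\varepsilon=\{0\}$, since $E$ projects isomorphically onto coordinate $m$. So (B.2) gives

$$Q(a,b)=2\sum_{n\notin S}\gamma_na_nb_n\qquad\text{for }a\in K,\ b_i=b_l=0 .$$

All such $b$ lie in $K$. The radical of $Q$ on $K$ is therefore contained in

$$K'=\{a\in K:\ a_n=0\text{ whenever }n\notin S\text{ and }\gamma_n\ne0\}.$$

Suppose that (B.3) holds and $\gamma_l=0$. Then $K'$ has codimension $2\nu$ in $K$, so it equals the radical. As $K_0\subseteq K'$, the term $Q(a,b)$ in (B.4) vanishes, and $E$ itself is $N$-invariant. But $E$ projects onto two coordinate planes, so its dimension would be $4$. This contradiction proves (ii).

*Step 3: local exclusion of such points.* Let $t^*\ge0$ satisfy one of the following conditions.

(α) $S(t^*)=\emptyset$.

(β) $S(t^*)=\{i\}$, $K(t^*)=Z_i$, and (B.3) holds for $i$.

We claim that every $t\ne t^*$ close to $t^*$ is regular and has $|S(t)|\le1$.

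Regularity follows from Lemma 2(a), together with the strict monotonicity in O2 in case (β). Suppose that $|S(t)|\ge2$ along a sequence $t\to t^*$. After passing to a subsequence, the pair $S(t)=\{i,l\}$ and the frequency $m$ of Step 2 are fixed. All estimates below refer to this sequence, and derivatives of $u_{n,m}$ are evaluated at $x_n(t)$.

In case (α), pass to a further subsequence and label the pair so that $\|Du_{l,m}\|\le\|Du_{i,m}\|$. Let $\beta'$ be the order of $u_{i,m}$ at $0$. Take coordinate $m$ of (B.2) with $b=(x_i/|x_i|)e_i$. By Lemma 2,

$$|x_i|^{\beta'-2}|a_i|\le C|x_i|^{\beta'-1}\|a\|,\qquad a\in K(t),$$

for a constant $C$. Since $x_i\to0$, we get $K(t^*)=Z_i$, and O3 gives (B.3).

In both cases we now have $K(t^*)=Z_i$ and $x_l\to0$, and Step 2(ii) gives $\gamma_l\ne0$. The plane $E(t)$ is the graph of a real-linear map $T$ from coordinate $2$ to coordinate $m$. Thus

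$$Du_{n,m}=T\,Du_{n,2},\qquad n=i,l .$$

Let $\beta\ge3$ be the order of $u_{l,m}$ at $0$. The order of $u_{l,2}$ is $2$ because $\gamma_l\ne0$. By Lemma 2(a), both singular values of $T$ are $\asymp|x_l|^{\beta-2}$.

Now take coordinate $m$ of (B.2) with $a\in K_0$ and $b=(x_l/|x_l|)e_l$. This gives

$$T^{-1}D^2u_{l,m}(a_l,x_l/|x_l|)=-Du_{i,2}\,R_i(a,b)-Du_{l,2}\,R_l(a,b). \tag{B.5}$$

Regard both sides as real-linear functions of $a_l$. By Lemma 2(b), the left side has both singular values $\asymp1$. Since $K(t)\to Z_i$, we eventually have $|a_i|\le|a_l|$, so $a_l\mapsto R(a,b)$ is uniformly bounded. Also $Du_{l,2}\to0$. It follows from (B.5) that $\det Du_{i,2}$ stays away from zero.

In case (α) this is impossible, because $x_i\to0$.

In case (β) it implies that $Du_{i,m}=T\,Du_{i,2}$ tends to zero while its two singular values remain comparable. Put $r^*=|x_i(t^*)|>0$. Since the angular derivative tends to zero, $u_{i,m}(r^*)=0$. By analyticity,

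$$|u_{i,m}(r)|=o(|u_{i,m}'(r)|)\qquad\text{as }r\to r^*.$$

The angular derivative is then negligible compared with the radial one, so the singular values are not comparable. This contradiction proves the claim.

*Step 4: the whole axis.* Suppose that $S(t)\ne\emptyset$ for some $t$, and let $t_0$ be the infimum of these $t$. Then $S(t_0)=\emptyset$. By Step 3 and O1, there are an index $i$ and a sequence $t\downarrow t_0$ along which $S(t)=\{i\}$ and $K(t)=Z_i$. Hence $K(t_0)=Z_i$. Now O3 gives (B.3), and O2 forces $t_0=0$.

By O2, $x_i(t)\ne0$ for small $t>0$. Step 3 and O1 then show that the set

$$\{t>0:\ S(t)=\{i\},\ K(t)=Z_i\}$$

contains all small $t>0$ and is open. It is closed in $(0,\infty)$ by continuity and O2. It therefore equals $(0,\infty)$.

In this situation we say that axis $k$ carries source $i$. Put $\sigma_i(w)=\psi_i(we_k)$. By equivariance, $V_k=U_i\circ\sigma_i$, and $D\sigma_i$ is invertible everywhere. By (2), $|\sigma_i(t)|$ is strictly increasing, so $\sigma_i$ is injective. If axis $k$ carries no source, then $V_k=0$.

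*Step 5: conclusion.* Let $i\in I$. Since $D\psi_i(0)\ne0$, the function $\psi_i$ is not identically zero on some axis, and that axis carries $i$. The axis is unique, because different axes have different spaces $K(0)$. Denote it by $k(i)$. Identity (B.1) becomes

$$\Phi(x)=\sum_{i\in I}U_i\big(\sigma_i(h_{k(i)}(x))\big).$$

Define $\chi_i=\sigma_i\circ h_{k(i)}$ for $i\in I$, and $\chi_n(x)=x_n$ for $n\notin I$. Put $\Psi(x)=(\Phi(x),(x_n)_{n\notin I})$. Then $\Psi\circ\chi=\Psi$, and $\det D\Psi\not\equiv0$ by Lemma 3.

Clearly $\chi(0)=0$. On axis $k(i)$ we have $K(0)=Z_i$, so $D\psi_i(0)\eta=D\sigma_i(0)\eta_{k(i)}$. This gives $D\chi(0)=\mathrm{Id}$. By Lemma 4, $\chi$ is the identity. Hence $\sigma_i$ is also onto, and $h_{k(i)}(x)=\sigma_i^{-1}(x_i)$ for all $x$. ∎

**Proof of Theorem 1(b).** Let $S$ be a minimal deficient set containing $i$, and put $M=\bigcup_{l\in S}H_l$. By minimality and Hall's theorem, $|M|=|S|-1$, and the indices in $S\setminus\{i\}$ have distinct representatives that exhaust $M$. Put $\Phi_m=\sum_{l\in S}L_m^{s_l}(x_l)$. The joint density of the sources in $S$ is

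$$p_S=\exp\Big(w+2\operatorname{Re}\sum_{m\in M}\Phi_m\Big),$$

where $w$ is invariant and real-analytic.

For positive numbers $\alpha_1,\dots,\alpha_d$, let $\rho=\sum_l\alpha_l|x_l|^2$, and let $\rho_S$ be the same sum restricted to $S$. Define a vector field $X$ on $\mathbb C^S$ by the contraction formula

$$\iota_X(e^w\,\mathrm{vol})=d\rho_S\wedge\omega,\qquad \omega=\bigwedge_{m\in M}\tfrac j2\,d\Phi_m\wedge d\bar\Phi_m ,$$

with $\omega=1$ if $M$ is empty. The form $d\rho_S\wedge\omega$ is closed and invariant under phase rotations. So $X$ is real-analytic, phase-equivariant, and preserves $e^w\,\mathrm{vol}$. For any smooth $F$,

$$(XF)\,e^w\,\mathrm{vol}=dF\wedge d\rho_S\wedge\omega .$$

Thus $X\rho_S=0$ and $X\Phi_m=0$ for $m\in M$. Consequently $X$ preserves $p_S\,\mathrm{vol}$.

By Lemma 3, the derivative of $(\Phi_m)_{m\in M}$ in the variables $S\setminus\{i\}$ is invertible on a dense set. Hence $d|x_i|^2\wedge\omega\not\equiv0$. Since $X$ is linear in $\alpha$, we can choose positive $\alpha_l$ with $X\not\equiv0$. Then $X_i\not\equiv0$, since otherwise the same invertibility and the equations $X\Phi_m=0$ would force $X=0$.

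Extend $X$ to $\mathbb C^d$ with zero components outside $S$. Both $X$ and $\rho X$ preserve $\rho$ and the distribution of $s$. Their flows exist for all times, because the level sets of $\rho$ are compact. They consist of phase-equivariant real-analytic diffeomorphisms.

As $d\ge2$, the functions $X_i$ and $\rho X_i$ cannot both depend on $x_i$ alone. Choose $Y\in\{X,\rho X\}$ such that $Y_i$ does not. Its flow satisfies $h^t(x)=x+tY(x)+o(t)$. For small $t\ne0$, the component $h_i^t$ is therefore not a function of $x_i$ alone. Neither is any other component $h_k^t$, since it tends to $x_k$. Take $h=h^t$. ∎

**Proof of Theorem 1(c).** The two cases exclude each other by (a) and (b). To see that they are exhaustive, we use the alternating-path decomposition of Dulmage and Mendelsohn [17]. Take a maximum matching between indices $i$ and frequencies in $H_i$. Let $J$ consist of the unmatched indices and all indices reachable from them by alternating paths.

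Every frequency in $\bigcup_{l\in J}H_l$ is matched, since otherwise the matching could be enlarged. Its partner lies in $J$. The indices outside $J$ are thus matched to frequencies outside this union. All frequencies are at least $2$, so the complement of $J$ is resolved.

If $i\in J$, switching along an alternating path gives a maximum matching that misses $i$. Let $B$ be its set of matched indices. By Hall's theorem, $B\cup\{i\}$ contains a minimal deficient set, whereas $B$ contains none. That set therefore contains $i$.

Finally, (3) says that there is no deficient set, which gives the last assertion. ∎

**Proof of Corollary 2.** Almost surely, the contaminated empirical distributions $P_n$ converge weakly to the distribution $P$ of $z$. If $\hat g_n\to g$ locally uniformly along a subsequence, the image distributions $\hat g_nP_n$ converge weakly to $gP$. By dominated convergence, $\Delta$ is weakly continuous. Hence

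$$\Delta(gP)=\lim\Delta(\hat g_nP_n)\le\lim\Delta(f^{-1}P_n)=0 .$$

So $g\in\mathcal G$ is an ICA solution, and Theorem 1(a) applies. ∎

**Proof of Corollary 3.** If $v_i$ is circular, so is $s_i$, and Corollary 1 applies. It remains to show that $v_i$ is circular whenever $H_i$ is finite.

Scale the noise variance to one. For $r>0$ and $|\zeta|=1$, the density of $s_i$ at $r\zeta$ is $\pi^{-1}e^{-r^2}F_r(\zeta)$, where

$$F_r(\zeta)=\mathbb E\exp\big(-|v_i|^2+r\bar v_i\zeta+rv_i/\zeta\big).$$

If $H_i$ is finite, then $F_r=e^{P_r}$ on the unit circle for a Laurent polynomial $P_r$. By analytic continuation this holds on $\mathbb C\setminus\{0\}$. Since $v_i$ is bounded, $\operatorname{Re}P_r(\zeta)\le C_r|\zeta|$ for $|\zeta|\ge1$. So $P_r$ has no power $\zeta^m$ with $m\ge2$, and $H_i\subseteq\{1\}$.

Symmetry now gives $H_i=\emptyset$, so $s_i$ is circular. Dividing its characteristic function by that of the noise shows that $v_i$ is circular. ∎

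**Proof of Proposition 1.** Let $h=g\circ f$, and let $A$ be the set of vectors $\Sigma^{-1}w$, where $w$ runs over the values of $v$. The density of $x$ at $\xi$ is an invariant factor times

$$\sum_{a\in A}c_a\exp(2\operatorname{Re}a^H\xi),\qquad c_a>0 .$$

The density of $h(x)$ has the same form, with a finite set $B$ and coefficients $c_b'>0$. Since $\det Dh$ is invariant,

$$\sum_{a\in A}c_a\exp\big(2\operatorname{Re}(e^{j\theta}a^H\xi)\big)=C(\xi)\sum_{b\in B}c_b'\exp\big(2\operatorname{Re}(e^{j\theta}b^Hh(\xi))\big)$$

for all $\theta$, with $C(\xi)>0$.

The functions $\exp(\mu\zeta+\bar\mu/\zeta)$ on $|\zeta|=1$ are linearly independent for distinct $\mu$. To see this, continue a linear relation to $\mathbb C\setminus\{0\}$ and let $\zeta\to\infty$ along a ray on which the numbers $\operatorname{Re}\mu\zeta$ are distinct.

It follows that for each $a\in A$ and each $y$, we have $a^Hh^{-1}(y)=b^Hy$ for some $b\in B$. Outside the finitely many complex hyperplanes $(b-b')^Hy=0$, this $b$ is unique and locally constant. The complement of these hyperplanes is connected and dense, so one $b$ serves for all $y$. If $A$ spans $\mathbb C^d$, then $h^{-1}$ is linear. ∎

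## References

[1] E. Ollila, V. Koivunen, Complex ICA using generalized uncorrelating transform, Signal Processing 89 (2009) 365–377.

[2] L. De Lathauwer, B. De Moor, On the blind separation of non-circular sources, in: Proc. EUSIPCO, 2002.

[3] J. Eriksson, V. Koivunen, Complex random vectors and ICA models: identifiability, uniqueness, and separability, IEEE Trans. Inform. Theory 52 (2006) 1017–1029.

[4] A. Hyvärinen, P. Pajunen, Nonlinear independent component analysis: existence and uniqueness results, Neural Networks 12 (1999) 429–439.

[5] A. Taleb, C. Jutten, Source separation in post-nonlinear mixtures, IEEE Trans. Signal Process. 47 (1999) 2807–2820.

[6] S. Buchholz, M. Besserve, B. Schölkopf, Function classes for identifiable nonlinear independent component analysis, in: Proc. NeurIPS, 2022, arXiv:2208.06406.

[7] Y. Zheng, I. Ng, K. Zhang, On the identifiability of nonlinear ICA: sparsity and beyond, in: Proc. NeurIPS, 2022.

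[8] M.C. Simon, P. Frossard, C. De Vleeschouwer, Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability, arXiv:2606.21385, 2026.

[9] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam, Identifiability of deep generative models without auxiliary information, in: Proc. NeurIPS, 2022.

[10] I. Manring, K. Huang, Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources, arXiv:2609.21926, 2026.

[11] A. Hyvärinen, H. Morioka, Unsupervised feature extraction by time-contrastive learning and nonlinear ICA, in: Proc. NIPS, 2016.

[12] A. Hyvärinen, H. Sasaki, R.E. Turner, Nonlinear ICA using auxiliary variables and generalized contrastive learning, in: Proc. AISTATS, 2019.

[13] I. Khemakhem, D.P. Kingma, R.P. Monti, A. Hyvärinen, Variational autoencoders and nonlinear ICA: a unifying framework, in: Proc. AISTATS, 2020.

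[14] K. Ahuja, J. Hartford, Y. Bengio, Properties from mechanisms: an equivariance perspective on identifiable representation learning, in: Proc. ICLR, 2022.

[15] A.A.M. Saleh, Frequency-independent and frequency-dependent nonlinear models of TWT amplifiers, IEEE Trans. Commun. 29 (1981) 1715–1720.

[16] P. Hall, On representatives of subsets, J. London Math. Soc. 10 (1935) 26–30.

[17] A.L. Dulmage, N.S. Mendelsohn, Coverings of bipartite graphs, Canad. J. Math. 10 (1958) 517–534.

[18] J. Eriksson, V. Koivunen, Characteristic-function-based independent component analysis, Signal Processing 83 (2003) 2195–2208.

[19] A.M. Gabrielov, Projections of semi-analytic sets, Funct. Anal. Appl. 2 (1968) 282–291.

[20] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.
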